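# High-Dimensional Vector Autoregressive Bootstrap without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a vector autoregressive multiplier bootstrap for high-dimensional means needs no sparsity assumption. We fit the autoregression in its long-run form by linear programming. Under sub-gaussian errors, the bootstrap error is at most of order $\log(T)\sqrt{\tau\log^3(NT)/T}$, where $N$ is the dimension, $T$ the sample size, and $\tau$ the memory length, which may grow with $T$. For polynomially growing $N$, this rate is minimax optimal up to logarithms. With only $m$ moments and $N\sim T^a$, the bootstrap is consistent when $m>2a+2$. We also find the exact rate of the lasso-based bootstrap of Adamek, Smeekes and Wilms, and show that it can fail where the new method is valid.

## 1 Introduction

We study bootstrap approximations to the laws of $S=T^{-1/2}\sum_{t=1}^Tx_t$ and $Q=\|S\|_\infty$, where $x_t$ is an $N$-dimensional vector autoregressive (VAR) process and $N$ may far exceed $T$. For independent data, the theory begun by Chernozhukov et al. (2013, 2017) is now sharp. Chernozhukov et al. (2026a) obtain a Gaussian approximation with error $\sqrt{\log^3(N)/T}$, and Lopes and Masini (2026) give bootstrap rates close to $T^{-1/2}$. Jirak et al. (2026) extend the Gaussian approximation to stationary processes. A bootstrap must, in addition, estimate the long-run covariance matrix. The block and kernel methods of Zhang and Cheng (2014), Zhang and Wu (2017) and Chang et al. (2024) do so, with error bounds polynomially larger than $T^{-1/2}$.

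The closest work is Adamek, Smeekes and Wilms (2023), henceforth ASW, who bootstrap $Q$ from a fitted sparse VAR; Krampe et al. (2021) treat inference on the coefficients of such a model. The bound in ASW's main result, their Theorem 4, is linear in the row-wise $\ell_1$ error of the estimated coefficients. Sparsity is used to make that error small. When $\log N\sim T^a$ and each row has $T^b$ nonzero coefficients, they obtain consistency for Gaussian errors if $13a+2b<1$. Whichever estimator is used, their bound does not vanish for $a\ge1/6$. With $m$ moments and $N\sim T^a$, their lasso result requires weak sparsity and more than $12a+2$ moments. The spectral radius is bounded away from one throughout.

Our main result, Theorem 3, removes sparsity and every assumption on the accuracy of the coefficient estimates. It covers VARs of infinite order, singular long-run covariance matrices, and roots at distance $1/\tau$ from unity. For $\tau\sim T^\alpha$, it gives consistency when $3a+\alpha<1$ in the sub-gaussian case, and when $m>2a+2$ and $\alpha<1$ under finite moments. Theorem 4 shows that no method has error of smaller order than $\sqrt{\tau/T}$.

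These results use a new way of fitting the VAR, so we also determine what ASW's own algorithm can achieve. For contractive VARs with sub-gaussian errors, the lasso version is consistent if $3a+b<1$, and it is consistent without sparsity if $5a<1$. When both inequalities are strictly reversed, the size of its test can tend to one.

Several ingredients are borrowed. The long-run form is the transformation of Bewley (1979), a counterpart of the Beveridge and Nelson (1981) decomposition. Our linear program is modelled on the Dantzig selector of Candès and Tao (2007), which Han et al. (2015) adapt to VARs. Prediction over $\ell_1$ balls without sparsity goes back to Greenshtein and Ritov (2004). Our use of an unweighted window of lags is related to the flat-top estimators of Politis and Romano (1995). Those estimators also have very small bias, but they need not be positive semidefinite, and so do not directly define a multiplier bootstrap.

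Section 2 describes the two algorithms. Section 3 gives a high-dimensional central limit theorem (HDCLT), and Section 4 treats the long-run covariance matrix. Section 5 contains the main theorem and its lower bound, Section 6 analyses the lasso, and Section 7 concludes. All proofs are in the appendices.

*Notation.* For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. For vector sequences, write $\Delta a_t=a_t-a_{t-1}$ and
$$\langle a_t,b_t\rangle=\frac1T\sum_{t=1}^Ta_tb_t',\qquad \|a\|_T=\max_j\Big(\frac1T\sum_{t=1}^Ta_{j,t}^2\Big)^{1/2}.$$
We often use $\|\langle a_t,b_t\rangle\|_{\max}\le\|a\|_T\|b\|_T$, $\|Ma\|_T\le\|M\|_\infty\|a\|_T$, and $\|M_1M_2M_3'\|_{\max}\le\|M_1\|_\infty\|M_2\|_{\max}\|M_3\|_\infty$. We let $\rho(U,V)=\sup_E|\mathbb P(U\in E)-\mathbb P(V\in E)|$, where $E$ ranges over the rectangles in $\mathbb R^N$. Throughout, $T\ge3$, $\ell=\log(NT)$ and $\ell_T=\log T$. Positive constants $C$ and $c$ may change between occurrences. They depend only on $m$ and on the constants called $C$ in the hypotheses.

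## 2 Vector Autoregressive Bootstrap

Let
$$x_t=\sum_{k\ge1}A_kx_{t-k}+\epsilon_t=\sum_{k\ge0}B_k\epsilon_{t-k},\qquad t=1,\dots,T,\tag{1}$$
where $x_t=\epsilon_t=0$ for $t<1$, $\sum_kk\|A_k\|_\infty<\infty$, and $\sum_kB_kz^k=(I-\sum_kA_kz^k)^{-1}$. The errors are independent and centred, and their distributions may vary with $t$. The VAR has order $K$ if $A_k=0$ for $k>K$. The $B_k$ will be summable, and we define
$$\mathcal B=\sum_{k\ge0}B_k,\qquad u_t=\mathcal B\epsilon_t,\qquad \Sigma_\epsilon=\mathbb E\langle\epsilon_t,\epsilon_t\rangle,\qquad\Sigma=\mathcal B\Sigma_\epsilon\mathcal B'.$$
Let $\bar x$ be the sample mean. Put $\tilde x_t=x_t-\bar x$ for $1\le t\le T$, $\tilde x_t=0$ for $t<1$, and $y_t=(\tilde x_t',\dots,\tilde x_{t-K+1}')'$. Both algorithms use only the demeaned data, so they also apply when an unknown mean is added to $x_t$. The multipliers $\gamma_1,\dots,\gamma_T$ are i.i.d. $N(0,1)$ and independent of the sample.

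### 2.1 Bootstrap from the Recursive Form

**Algorithm 1 (ASW).**

1. Compute estimates $\hat A_1,\dots,\hat A_K$ and residuals $\hat\epsilon_t=\tilde x_t-\sum_k\hat A_k\tilde x_{t-k}$.
2. Starting from zero, generate $x_t^*=\sum_k\hat A_kx^*_{t-k}+\gamma_t\hat\epsilon_t$.
3. Return $S^*=T^{-1/2}\sum_tx_t^*$.

Write $\beta_j'$ for row $j$ of $(A_1,\dots,A_K)$. The leading choice in step 1 is the lasso,
$$\hat\beta_j\in\arg\min_\beta\ \frac1T\sum_{t=1}^T(\tilde x_{j,t}-\beta'y_{t-1})^2+2\lambda\|\beta\|_1.\tag{2}$$

### 2.2 Bootstrap from the Long-Run Form

Substitute $x_{t-i}=x_t-\sum_{k=1}^i\Delta x_{t-k+1}$ into (1) and multiply by $\mathcal B$. This gives
$$u_t=x_t+\sum_{k\ge1}G_k\Delta x_{t-k+1},\qquad G_k=\mathcal B\sum_{i\ge k}A_i.\tag{3}$$
Since $u_t$ is independent of the past, lagged data are valid instruments for $G=(G_1,\dots,G_K)$. We use $y_{t-1}$ and the window sum $z_t=\sum_{k=1}^H\tilde x_{t-k}$.

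**Algorithm 2.** Choose a lag length $K$, a horizon $H$ and a radius $R>0$.

1. For each $j$, let $\hat g_j$ minimize
$$M_j(g)=\max\Big\{R\,\big\|\langle\tilde x_{j,t}+g'\Delta y_t,\ y_{t-1}\rangle\big\|_{\max},\ \big\|\langle\tilde x_{j,t}+g'\Delta y_t,\ z_t\rangle\big\|_{\max}\Big\}$$
over $\|g\|_1\le R$. Let $\hat G$ have rows $\hat g_j'$.
2. Set $\hat u_t=\tilde x_t+\hat G\Delta y_t$.
3. Return $S^*=T^{-1/2}\sum_t\gamma_t\hat u_t$.

Step 1 consists of $N$ linear programs, and our results hold for any choice of minimizers. No matrix is inverted and no recursion is run, so the fitted model need not be stable. Given the sample, $S^*\sim N(0,\hat\Sigma)$ with $\hat\Sigma=\langle\hat u_t,\hat u_t\rangle$.

With $\mathbb P^*$ denoting probability given the sample, the error of Algorithm $i$ is
$$D^{(i)}_{N,T}=\sup_{E\text{ rectangle}}\big|\mathbb P(S\in E)-\mathbb P^*(S^*\in E)\big|.$$
It dominates the Kolmogorov distance for $Q$ considered by ASW.

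## 3 HDCLT for Linear Processes

We first approximate $S$ by $Z\sim N(0,\Sigma)$, keeping track of the persistence of the process.

**Assumption 1.** $\|B_k\|_\infty\le\psi\theta^k$ for all $k\ge0$, where $\psi\ge1$ and $\theta\in(0,1)$ may depend on $N$ and $T$. We call $\tau=1/(1-\theta)$ the memory length.

**Assumption 2.** One of the following holds.

1. $\max_{j,t}\mathbb E\exp(\epsilon_{j,t}^2/C)\le2$. In this case, put $\eta=1/T$ and $d=\sqrt{\ell_T}$.
2. $\max_{j,t}\mathbb E|\epsilon_{j,t}|^m\le C$ for some $m>2$. In this case, take any $\eta\in[1/T,1]$ and put $d=(NT/\eta)^{1/m}$.

**Assumption 3.** $\min_j\Sigma_{jj}\ge\tau^2/C$, and $|\Sigma_{jk}|\le(1-1/C)\sqrt{\Sigma_{jj}\Sigma_{kk}}$ for $j\ne k$.

All three are implied by Assumptions 1–3 of ASW, where $\tau$ is bounded, $m\ge4$, and $\Sigma$ has bounded diagonal and eigenvalues bounded away from zero. The scale $\tau^2$ is the long-run variance of an AR(1) with coefficient $\theta$ and unit error variance. Our bounds are expressed through the noise level
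$$\delta=(\sqrt\tau+d)\sqrt{\ell/T}.$$

**Theorem 1 (Gaussian approximation).** *Under Assumptions 1 and 2 and the first part of Assumption 3, $\rho(S,Z)\le C(\psi\delta\ell+\eta)$.*

This is a supporting result. As in ASW, the Beveridge–Nelson decomposition reduces it to independent data, to which we apply Chernozhukov et al. (2026a).

## 4 Application to VAR Models

We now bound $\hat\Sigma-\Sigma$. The only further requirement is that the tuning parameters are large enough.

**Assumption 4.** $\|G\|_\infty\le R$, $\ \|(G_{K+1},G_{K+2},\dots)\|_\infty\le T^{-1/2}$, and $H\ge K+\tau\ell_T$.

The cost of these choices is measured by $\kappa=R/\tau+\sqrt{H/\tau}\ge1$.

**Remark 1.** ASW consider a VAR of order $K$ whose companion matrix $\mathbb A$ satisfies
$$\|\mathbb A^k\|_\infty\le\psi\theta^k\quad\text{for all }k\ge0.\tag{4}$$
This implies Assumption 1. With $J=(I,0,\dots,0)$, direct multiplication gives $(J+G)(I-\mathbb A)=J$. Hence $G=J\sum_{k\ge1}\mathbb A^k$ and $\|G\|_\infty\le\psi\tau$. Also $\|\mathbb A^{K-1}\|_\infty\ge1$, so $K\le1+\tau\log\psi$. Assumption 4 therefore holds with $R=\psi\tau$ and $H=K+\lceil\tau\ell_T\rceil$, and then $\kappa\le C(\psi+\sqrt{\ell_T})$.

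**Remark 2.** Suppose only that $\|A_k\|_\infty+\|B_k\|_\infty\le C\theta^k$ for a fixed $\theta<1$, so that the order may be infinite. Then $K=\lceil\ell_T^2\rceil$, $H=2K$ and $R=\ell_T$ satisfy Assumption 4 for large $T$, with $\kappa\le C\ell_T$. This choice involves no unknown quantity.

**Theorem 2 (Covariance estimation).** *Let Assumptions 1, 2 and 4 hold, and let $\kappa\delta\ell\le1$. With probability at least $1-C\eta$,*
$$\|\hat\Sigma-\Sigma\|_{\max}\le C\tau^2\psi^2\kappa\delta.$$

The proof does not show that $\hat G$ is close to $G$. The estimation error enters $\hat u_t$ as the first difference of $(\hat G-G)y_t$. Summation by parts expresses its effect on $\hat\Sigma$ through the sample moments minimized in step 1, a distant autocovariance, and boundary terms (Lemma A.5). All of these are small regardless of sparsity or collinearity.

## 5 Bootstrap Consistency

Theorems 1 and 2, together with a Gaussian comparison inequality, give the main result.

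**Theorem 3 (Bootstrap consistency without sparsity).** *Let Assumptions 1–4 hold. With probability at least $1-C\eta$,*
$$D^{(2)}_{N,T}\le C\left\{\psi^2\kappa\,(\sqrt\tau+d)\sqrt{\frac{\log^3(NT)}{T}}+\eta\right\}.$$

In the sub-gaussian setting of ASW with bounded $\psi$, the tuning of Remark 1 gives $D^{(2)}_{N,T}\le C\ell_T\ell^{3/2}/\sqrt T$. Their Assumptions 4 and 5 on estimation error are not needed.

**Corollary 1.** *Let (4) hold with $\psi\le C$ and $\tau\sim T^\alpha$, $0\le\alpha<1$. Let Assumption 3 hold, and tune as in Remark 1. Then $D^{(2)}_{N,T}\to0$ in probability in each of the following cases:*

1. *Assumption 2.1 holds, $\log N\sim T^a$, and $3a+\alpha<1$;*
2. *Assumption 2.2 holds, $N\sim T^a$, and $m>2a+2$.*

For $\alpha=0$, these are the limits of the Gaussian approximation even for independent data; see Theorem 3 of Chernozhukov et al. (2026a) and Kock and Preinerstorfer (2024). The dependence on $\tau$ and $T$ cannot be improved by any method, apart from logarithms.

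**Theorem 4 (Minimax lower bound).** *Let $N\ge1$ and $2\le\tau\le T/4$. There are two Gaussian VAR(1) models, satisfying (4) with $\psi=3$ and Assumptions 2.1 and 3 with absolute constants, that have the following property. For every estimator $\hat F$ of the distribution function $F$ of $Q$, under at least one of the models,*
$$\mathbb P\Big(\sup_y|\hat F(y)-F(y)|\ge c\sqrt{\tau/T}\Big)\ge\tfrac14.$$

For sub-gaussian errors and polynomial $N$, Algorithm 2 is thus minimax optimal up to a factor $\ell_T^{5/2}$.

## 6 Bootstrap Consistency for VAR Estimation by the Lasso

We return to Algorithm 1. In this section the VAR has order $K$ and satisfies (4) with $\psi,\tau\le C$. For any estimator, with companion matrix $\hat{\mathbb A}$ and moving average coefficients $\hat B_k$, let
$$\xi=\|\hat{\mathbb A}-\mathbb A\|_\infty,\qquad\phi=\|\hat\epsilon-\epsilon\|_T^2,\qquad\hat\psi=\sum_{k\ge0}(k+1)\|\hat B_k\|_\infty.$$
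The stability measure $\hat\psi$ can be computed from the fitted model. Let $\Gamma=\sum_{k\ge0}\mathbb A^kJ'\Sigma_\epsilon J(\mathbb A^k)'$ be the stationary covariance matrix of the regressors.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $\delta\ell\le1$. With probability at least $1-C\eta$, every estimator with $\hat\psi<\infty$ satisfies*
$$D^{(1)}_{N,T}\le C\Big\{\hat\psi\,\ell\sqrt{\ell_T}\,\big(\sqrt\phi+\xi\sqrt\delta+\delta\big)+\eta\Big\}.$$
*The factor $\sqrt{\ell_T}$ can be dropped if $\Lambda_{\max}(\Sigma)\le C$ and $\Lambda_{\min}(\Gamma)\ge1/C$.*

Here $\xi$ is multiplied by $\sqrt\delta$. Unlike in Theorem 4 of ASW, it therefore need not tend to zero.

**Corollary 2 (Lasso).** *In the setting of Theorem 5, let $\max_j\sum_i|\beta_{j,i}|^q\le s$ for some $q\in[0,1]$ and $s\ge1$, where $0^0=0$. If $q<1$, assume $\Lambda_{\min}(\Gamma)\ge1/C$. Use (2) with $C_1\delta\le\lambda\le1$, for a sufficiently large constant $C_1$. With probability at least $1-C\eta$,*
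$$D^{(1)}_{N,T}\le C\Big\{\hat\psi\,\ell\sqrt{\ell_T}\sqrt{s\lambda^{2-q}}+\eta\Big\},$$
*and $\sqrt{\ell_T}$ can be dropped as in Theorem 5. On the same event, $\hat\psi\le C$ if $s\lambda^{1-q}$ is below a sufficiently small constant, or if the VAR is contractive, meaning that $\max_j\|\beta_j\|_1\le1-1/C$.*

The case $q=1$, $s=\psi$ follows from (4), so it imposes no sparsity. The next theorem shows that the bound is attained.

**Theorem 6 (Lower bound for the lasso).** *There are absolute constants $C_2,T_0,c$ such that the following holds. Let $T\ge T_0$, $N\ge T^2$ and $\lambda\ge C_2\sqrt{\ell/T}$, and let $s$ be an integer with $1\le s\le1/(5\lambda)$. There is a Gaussian VAR(1) with at most $s$ nonzero coefficients per row, $\|A_1\|_\infty\le1/20$, and the eigenvalues of $\Sigma_\epsilon$, $\Gamma$ and $\Sigma$ in $[c,1/c]$, for which Algorithm 1 with the lasso (2) and $K=1$ satisfies*
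$$\sup_y\big|\mathbb P(Q\le y)-\mathbb P^*(\|S^*\|_\infty\le y)\big|\ge c\min\{1,\lambda\sqrt s\log N\}$$
*with probability at least $1-1/T$. If $\lambda\sqrt s\log N\to\infty$, the bootstrap test at any fixed level rejects the true hypothesis of zero means with probability tending to one.*

In these models the eigenvalue conditions of Theorem 5 hold. For $\lambda\ge C_1\delta$, the upper and lower bounds thus agree up to constants. This is so for $q=0$, and also for $q=1$ on taking $s=\lfloor1/(5\lambda)\rfloor$ in Theorem 6.

For example, take a contractive VAR with sub-gaussian errors, $\Lambda_{\min}(\Gamma)\ge1/C$, $\log N\sim T^a$, and at most $T^b$ nonzero coefficients per row. With $\lambda=C_1\delta$, the bootstrap is consistent if
$$a<\max\Big\{\frac{1-b}3,\ \frac15\Big\}.$$
If this inequality is strictly reversed, then for every $\lambda\in[C_2\sqrt{\ell/T},1/5]$ it fails for some such VAR. Algorithm 2 remains consistent for all $a<1/3$. Under Assumption 2.2 with $N\sim T^a$, Corollary 2 with $q=1$ gives consistency for contractive VARs when $m>2a+2$.

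## 7 Conclusion

A VAR bootstrap for high-dimensional means does not require the coefficients to be estimable in the $\ell_1$ norm. Fitting the long-run form gives the dimension and moment ranges of independent data, and a nearly optimal dependence on persistence. The lasso-based bootstrap is valid in a wider range than was known, but shrinkage bias stops it short of those limits.

Some questions remain open. The logarithmic factors in Theorems 3 and 4 do not match. When $\tau$ grows, Assumption 3 requires every series to be persistent, and optimal tuning uses the order of $\tau$. We have not studied finite-sample performance.

## Appendix A: Preliminary Lemmas

**Lemma A.1.** *Let $Y\sim N(0,\Omega)$ in $\mathbb R^N$, with $\min_j\Omega_{jj}\ge1/C$.*

1. *If $W$ is a sum of independent centred vectors, each bounded by $a$ in the maximum norm, and $\operatorname{Cov}(W)=\Omega$, then $\rho(W,Y)\le Ca\ell^{3/2}$.*
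2. *For random vectors $U,V$ and $a>0$, $\ \rho(U,Y)\le\rho(V,Y)+Ca\sqrt\ell+\mathbb P(\|U-V\|_\infty>a)$.*
3. *If the correlations between distinct coordinates of $Y$ are at most $1-1/C$ in absolute value, and $Y_1\sim N(0,\Omega_1)$, then $\rho(Y_1,Y)\le C\ell\|\Omega_1-\Omega\|_{\max}$.*

**Lemma A.2.** *Let Assumption 2 hold and $\delta\ell\le1$. We can write $\epsilon_t=e_t+r_t$, where $e_t$ and $r_t$ are centred functions of $\epsilon_t$ with $|e_{j,t}|\le Cd$, $\mathbb Ee_{j,t}^2\le C$ and $\mathbb Er_{j,t}^2\le Cd^2/T$. With probability at least $1-C\eta$,*
$$\|r\|_T\le C\sqrt{\ell/T},\qquad\max_j\sum_t|r_{j,t}|\le Cd\ell.$$
*Under Assumption 2.1 the $r_{j,t}$ are uniformly sub-gaussian. Under Assumption 2.2, $\max_{j,t}|r_{j,t}|\le Cd/T$ on the same event.*

Call $\zeta_t=\sum_{k\ge1}c_k'\epsilon_{t-k}$, with nonrandom $c_k$, a *filter of size $v$* if, for some $h\in[\tau,T/\ell]$,
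$$\max_k\|c_k\|_1\le v/\sqrt h,\qquad\sum_k\|c_k\|_1\le v\sqrt h.$$
In particular, $\sum_k\|c_k\|_1^2\le v^2$.

**Lemma A.3.** *Let Assumption 2 hold and $\delta\ell\le1$, and fix at most $(NT)^2$ filters. On an event $\mathcal E$ of probability at least $1-C\eta$, the bounds of Lemma A.2 hold,*
$$\max_{n\le T}\Big\|\frac1T\sum_{t\le n}\epsilon_t\Big\|_\infty\le C\sqrt{\frac\ell T},\qquad\|\langle\epsilon_t,\epsilon_t\rangle-\Sigma_\epsilon\|_{\max}\le C\delta,\qquad\max_t\|\epsilon_t\|_\infty\le C\delta\sqrt T,\tag{A.1}$$
*and each of the filters, with its own size $v$, satisfies*
$$\|\zeta\|_T\le Cv,\qquad\max_{t\le T+1}|\zeta_t|\le Cv\delta\sqrt{\frac{T\ell}\tau},\qquad\max_{n\le T}\Big\|\frac1T\sum_{t\le n}\epsilon_t\zeta_t\Big\|_\infty\le\frac{Cv\delta}{\sqrt\tau}.\tag{A.2}$$

**Lemma A.4.** *Let Assumptions 1 and 2 hold and $\delta\ell\le1$. The filters in Lemma A.3 can be chosen so that, on $\mathcal E$,*
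$$\|\bar x\|_\infty\le C\psi\tau\sqrt{\ell/T}\le C\psi\sqrt\tau\delta,\qquad\|u\|_T\le C\psi\tau,\qquad\|\langle u_t,u_t\rangle-\Sigma\|_{\max}\le C\psi^2\tau^2\delta,$$
*and (A.2) holds for all $x_{i,t-k}$ and $\tilde x_{i,t-k}$, $k\ge1$, with $v=\psi\sqrt\tau$. If $\tau\le H\le T/\ell$, it also holds for all $z_{i,t}$ with $v=\psi\tau\sqrt H$.*

**Lemma A.5.** *Let $\|G\|_\infty\le R$. Put $\tilde u_t=\tilde x_t+G\Delta y_t$ and $M=\max_jM_j(g_j)$, where $g_j'$ is row $j$ of $G$. For every sample,*
$$\|\hat\Sigma-\langle\tilde u_t,\tilde u_t\rangle\|_{\max}\le20M+4R\|\langle y_t,\tilde x_{t-H}\rangle\|_{\max}+\frac8T\big(R\|y_T\|_\infty+\|z_{T+1}\|_\infty\big)^2.$$

**Lemma A.6.** *In the setting of Theorem 5, put $\tilde\epsilon_t=\tilde x_t-\sum_kA_k\tilde x_{t-k}$ and $\hat\Gamma=\langle y_{t-1},y_{t-1}\rangle$. On $\mathcal E$, for a constant $C_0$,*
$$\|\tilde\epsilon-\epsilon\|_T\le C\delta,\qquad\|\langle\tilde\epsilon_t,y_{t-1}\rangle\|_{\max}\le C_0\delta,\qquad\|\hat\Gamma-\Gamma\|_{\max}\le C\delta.$$
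*Moreover, for every $\nu\in\mathbb R^{KN}$, with $\bar\nu\in\mathbb R^N$ the sum of its $K$ blocks,*
$$\|\bar\nu'u\|_T^2\le C\ell_T\big(\nu'\hat\Gamma\nu+\delta\|\nu\|_1^2\big).\tag{A.3}$$
*The factor $\ell_T$ can be dropped if $\Lambda_{\max}(\Sigma)\le C$ and $\Lambda_{\min}(\Gamma)\ge1/C$.*

## Appendix B: Proofs

**Proof of Lemma A.1.** Part 1 is Theorem 1 of Chernozhukov et al. (2026a), after standardizing the coordinates. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that $\mathbb P(Y\le b+a\mathbf 1)-\mathbb P(Y\le b)\le Ca\sqrt\ell$ for all $b$. Applying it to $(Y,-Y)$, and enlarging or shrinking rectangles by $a$, gives part 2.

Part 3 is a version of Lemma 12 of Chernozhukov et al. (2026b). We prove the form we need by Nazarov's normal cone argument; see also Fang et al. (2023).

We may assume that $\|\Omega_1-\Omega\|_{\max}$ is small. Then every $\Omega_s=\Omega+s(\Omega_1-\Omega)$, $s\in[0,1]$, satisfies the hypotheses with a larger $C$. By approximation, we may take these matrices to be invertible and the rectangle $E$ to be compact with nonempty interior. If $\varphi$ is the $N(0,\Omega_s)$ density, then
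$$\frac d{ds}\int_E\varphi=\frac12\sum_{j,k}(\Omega_1-\Omega)_{jk}I_{jk},\qquad I_{jk}=\int_E\partial_j\partial_k\varphi.$$
It suffices to show that $\sum_{j,k}|I_{jk}|\le C\ell$. After rescaling, we may assume that $V=\Omega_s$ has unit diagonal.

Consider a relatively open face $F$ of $E$ that fixes a set $P$ of $p\in\{1,2\}$ coordinates at the values $b_F$. Let $m_F$ be the integral of $\varphi$ over $F$. For $j\ne k$, $I_{jk}$ is a signed sum of four such integrals. The identity $V\nabla\varphi(x)=-x\varphi(x)$ gives $I_{jj}=-\int_E\partial_j(x_j\varphi)-\sum_{k\ne j}V_{jk}I_{jk}$. Hence
$$\sum_{j,k}|I_{jk}|\le4\sum_F(1+\|b_F\|_\infty)^{2-p}m_F.$$

Let $F^+$ consist of the points $x+V_{\cdot P}a$, where $x\in F$ and each entry of $a\in\mathbb R^p$ has the outward sign. In the metric defined by $V^{-1}$, the projection of such a point on $E$ is $x$. The sets $F^+$ are therefore disjoint. Since $\det V_{PP}\ge c$,
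$$\int_{F^+}\varphi=m_F\det V_{PP}\int e^{-a'b_F-a'V_{PP}a/2}\,da\ge c\,m_F(1+\|b_F\|_\infty)^{-p}.$$
So the faces with $\|b_F\|_\infty\le3\sqrt\ell$ contribute at most $C\ell$. There are at most $2N^2$ other faces. For each of them, the marginal density of the coordinates in $P$ gives $m_F\le C\exp(-\|b_F\|_\infty^2/2)$, so together they contribute at most $C$. ∎

**Proof of Lemma A.2.** We truncate coordinatewise, as in Corollary 2 of Chernozhukov et al. (2026a). Let $w_{j,t}=\epsilon_{j,t}\mathbb 1\{|\epsilon_{j,t}|>a\}$, $r_t=w_t-\mathbb Ew_t$ and $e_t=\epsilon_t-r_t$. Then $|e_{j,t}|\le2a$ and $\mathbb Ee_{j,t}^2\le C$.

Under Assumption 2.1, choose $c$ with $\mathbb E\exp(2c\epsilon_{j,t}^2)\le2$, and take $a=d\sqrt{2/c}$. Then $\mathbb E\exp(cw_{j,t}^2)\le1+2T^{-2}$, so $\mathbb Ew_{j,t}^2\le CT^{-2}$. Independence, Markov's inequality and a union bound give $\max_j\sum_tw_{j,t}^2\le C\ell$ with probability at least $1-C/T$. The claims follow, using $|w_{j,t}|\le w_{j,t}^2/a$.

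Under Assumption 2.2, take $a=d$. All $w_{j,t}$ vanish with probability at least $1-CNTd^{-m}=1-C\eta$. Also $|\mathbb Ew_{j,t}|\le Cd^{1-m}\le Cd/T$ and $\mathbb Ew_{j,t}^2\le Cd^{2-m}\le Cd^2/T$. The claims follow since $d\le\sqrt T$. ∎

**Proof of Lemma A.3.** The condition $\delta\ell\le1$ implies $d\ell^{3/2}\le\sqrt T$. We apply each concentration inequality with failure probability $(NT)^{-5}$, take a union bound, and intersect with the event of Lemma A.2.

Bernstein's inequality gives $\max_{j,n}|\sum_{t\le n}e_{j,t}|\le C(\sqrt{T\ell}+d\ell)$. Each product $e_{i,t}e_{j,t}$ is bounded by $Cd^2$ and has variance at most $Cd^2$. Hence
$$\|\langle e_t,e_t\rangle-\mathbb E\langle e_t,e_t\rangle\|_{\max}\le C\big(d\sqrt{\ell/T}+d^2\ell/T\big)\le C\delta,$$
and in particular $\|e\|_T\le C$. Lemma A.2 and the Cauchy–Schwarz inequality now give (A.1).

Split a filter as $\zeta=\zeta^e+\zeta^r$, according to $\epsilon=e+r$.

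*First bound in (A.2).* Minkowski's inequality gives $\|\zeta^r\|_T\le v\sqrt h\|r\|_T\le Cv$. Next,
$$X:=\sqrt T\|\zeta^e\|_T=\sup_{\|a\|_2=1}\sum_nf_{a,n},\qquad f_{a,n}=\sum_{t=n+1}^Ta_tc_{t-n}'e_n.$$
The $f_{a,n}$ are centred, independent over $n$, and bounded by $U=Cdv$. By Young's convolution inequality,
$$\sum_n\operatorname{Var}f_{a,n}\le C\sum_n\Big(\sum_{t>n}|a_t|\,\|c_{t-n}\|_1\Big)^2\le V:=Cv^2h.$$
Talagrand's inequality (Klein and Rio, 2005, Theorem 1.1) gives $X\le2\mathbb EX+C(\sqrt{Vx}+Ux)$ with probability at least $1-e^{-x}$. Since $\mathbb EX^2\le CTv^2$, we obtain $X\le Cv(\sqrt T+\sqrt{h\ell}+d\ell)\le Cv\sqrt T$.

*Second bound.* Bernstein's inequality gives $|\zeta_t^e|\le Cv(\sqrt\ell+d\ell/\sqrt\tau)$. Under Assumption 2.1, $\zeta_t^r$ is sub-gaussian with parameter $Cv$, so $|\zeta_t^r|\le Cv\sqrt\ell$. Under Assumption 2.2, $|\zeta_t^r|\le Cv\sqrt h\,d/T\le Cv$. The bound follows because $\delta\sqrt{T\ell/\tau}=\ell(1+d/\sqrt\tau)$.

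*Third bound.* Let $U_1$ be the right side of the second bound. The sums $\sum_{t\le n}e_{j,t}\zeta_t\mathbb 1\{|\zeta_t|\le U_1\}$ form a martingale with increments bounded by $CdU_1$. When the first two bounds hold, all indicators equal one and the predictable variation is at most $CTv^2$. The maximal Bernstein inequality for martingales (Freedman, 1975) therefore gives
$$\max_n\Big|\frac1T\sum_{t\le n}e_{j,t}\zeta_t\Big|\le C\Big(v\sqrt{\frac\ell T}+\frac{v\delta}{\sqrt\tau}\cdot\frac{d\ell^{3/2}}{\sqrt T}\Big)\le\frac{Cv\delta}{\sqrt\tau}.$$
The contribution of $r$ is at most $\|r\|_T\|\zeta\|_T\le Cv\sqrt{\ell/T}$. ∎

**Proof of Theorem 1.** We may assume that $\psi\delta\ell$ is below a small constant. The Beveridge–Nelson decomposition is
$$\sum_tx_t=\sum_tu_t-\sum_{k\ge1}\Big(\sum_{i\ge k}B_i\Big)\epsilon_{T+1-k}.$$
Each coordinate of the last term is the value at $T+1$ of a filter of size $\psi\tau^{3/2}$, with $h=\tau$. Put $W_e=(\tau\sqrt T)^{-1}\sum_t\mathcal Be_t$, and define $W_r$ similarly. By Lemmas A.2 and A.3, with probability at least $1-C\eta$,
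$$\|S/\tau-W_e\|_\infty\le C\psi\delta\sqrt\ell+C\psi d\ell/\sqrt T\le C\psi\delta\sqrt\ell.$$

Let $(Y_e,Y_r)$ be centred Gaussian with the covariance of $(W_e,W_r)$. Then $Y_e+Y_r$ has the law of $Z/\tau$, and the coordinates of $Y_r$ have standard deviation at most $C\psi d/\sqrt T$. The variances of $Y_e$ are thus bounded below. Parts 1 and 2 of Lemma A.1 give
$$\rho(W_e,Y_e)\le C\psi d\ell^{3/2}/\sqrt T,\qquad\rho(Y_e,Z/\tau)\le C\psi d\ell/\sqrt T+2/T.$$
Applying part 2 to $S/\tau$ and $W_e$ completes the proof. ∎

**Proof of Lemma A.4.** The displayed bounds follow from (A.1), $\sum_k\|B_k\|_\infty\le\psi\tau$, and $\bar x=\sum_kB_kT^{-1}\sum_{t\le T-k}\epsilon_t$.

By Assumption 1, $x_{i,t-k}$ is a filter of size $\psi\sqrt\tau$ with $h=\tau$; lags $k>T$ vanish. Likewise, $\sum_{k=1}^Hx_{i,t-k}$ is a filter of size $\psi\tau\sqrt H$ with $h=H$. Demeaning subtracts $\bar x_i$ times a sum of $n$ indicators $\mathbb 1\{t>k\}$, where $n=1$ or $n=H$, respectively. In both cases,
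$$n\|\bar x\|_\infty\le Cv\sqrt{h\ell/T}\le Cv.$$
This preserves the first two bounds in (A.2). By the first bound in (A.1), the third changes by at most $Cv\sqrt{\ell/T}\le Cv\delta/\sqrt\tau$. ∎

**Proof of Lemma A.5.** Let $w_t=(\hat G-G)y_t$. Then $w_0=0$, $\hat u_t=\tilde u_t+\Delta w_t$ and $\|\hat G-G\|_\infty\le2R$. Each $g_j$ is feasible, so $M_j(\hat g_j)\le M$. Subtracting the moments at $g_j$ from those at $\hat g_j$ gives
$$\|\langle\Delta w_t,y_{t-1}\rangle\|_{\max}\le2M/R,\qquad\|\langle\Delta w_t,z_t\rangle\|_{\max}\le2M.\tag{B.1}$$
We must bound $\langle\Delta w_t,\Delta w_t\rangle+\langle\Delta w_t,\tilde u_t\rangle+\langle\tilde u_t,\Delta w_t\rangle$.

Telescoping $w_tw_t'$ yields
$$\langle\Delta w_t,\Delta w_t\rangle=T^{-1}w_Tw_T'-\langle\Delta w_t,w_{t-1}\rangle-\langle w_{t-1},\Delta w_t\rangle.$$
By (B.1), each of the last two terms has entries bounded by $4M$.

Now put $p_t=z_{t+1}+Gy_t$, so that $\Delta p_t=\tilde u_t-\tilde x_{t-H}$. Telescoping $w_tp_t'$ gives $T^{-1}w_Tp_T'=\langle w_t,\Delta p_t\rangle+\langle\Delta w_t,p_{t-1}\rangle$. Therefore
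$$\langle\Delta w_t,\tilde u_t\rangle=T^{-1}w_Tp_T'-\langle\Delta w_t,z_t+Gy_{t-1}\rangle-\langle w_{t-1},\tilde u_t\rangle+\langle w_t,\tilde x_{t-H}\rangle.$$
The entries of the second term are bounded by $4M$, by (B.1). Those of the third are bounded by $2M$, by the definition of $M$. Those of the fourth are bounded by $2R\|\langle y_t,\tilde x_{t-H}\rangle\|_{\max}$. Finally, $\|w_T\|_\infty\le2R\|y_T\|_\infty$ and $\|p_T\|_\infty\le R\|y_T\|_\infty+\|z_{T+1}\|_\infty$. Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** The hypothesis $\kappa\delta\ell\le1$ implies $\delta\ell\le1$ and $H\le T/\ell$. We work on $\mathcal E$, with Lemma A.4 in force, and use $R+\sqrt{\tau H}=\kappa\tau$. By (3), $\tilde u_t=u_t-a_t-b_t$, where
$$a_t=\bar x+\sum_{k>K}G_k\Delta x_{t-k+1},\qquad b_t=G_t\bar x\,\mathbb 1\{t\le K\}.$$
Assumption 4 and Lemma A.4 give
$$\|a\|_T\le C\psi\sqrt\tau\delta,\qquad\max_j\sum_t|b_{j,t}|\le CR\psi\sqrt\tau\delta.$$
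In particular, $\|b\|_T\le C\psi\tau\delta\cdot\kappa\sqrt{\tau/T}\le C\psi\tau\delta$. Hence
$$\|\langle\tilde u_t,\tilde u_t\rangle-\Sigma\|_{\max}\le C\psi^2\tau^2\delta.$$
It remains to bound each term in Lemma A.5 by $C\psi^2\tau^2\kappa\delta$.

*The moments at the true coefficients.* Let $\zeta_t$ be a coordinate of $y_{t-1}$ or $z_t$, with $v$ as in Lemma A.4. Apply the third, first and second bounds of (A.2) to the terms in $u$, $a$ and $b$, respectively. This gives
$$\|\langle\tilde u_t,\zeta_t\rangle\|_{\max}\le C\psi\sqrt\tau\,\delta v\Big(1+R\delta\sqrt{\ell/(\tau T)}\Big)\le C\psi\sqrt\tau\,\delta v,$$
since $R\delta\sqrt{\ell/(\tau T)}\le\kappa\delta^2\le1$. Inserting the two values of $v$ yields $M\le C\psi^2\tau\delta(R+\sqrt{\tau H})$.

*The distant autocovariance.* For $0\le k<K$,
$$\langle\tilde x_{t-k},\tilde x_{t-H}\rangle=\sum_{i\ge0}B_i\langle\epsilon_{t-k-i},\tilde x_{t-H}\rangle-\langle\bar x\mathbb 1\{t>k\},\tilde x_{t-H}\rangle.$$
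If $i<H-k$, shift the time index and apply the third bound of (A.2) at lag $H-k-i\ge1$. These terms contribute at most $\psi\tau\cdot C\psi\delta$. The remaining coefficients satisfy $\sum_{i\ge H-k}\|B_i\|_\infty\le\psi\tau/T$. By Cauchy–Schwarz, they contribute at most $C\psi^2\tau^{3/2}/T\le C\psi^2\tau\delta$. The term in $\bar x$ is at most $C\psi\sqrt\tau\delta\cdot\psi\sqrt\tau$. Thus $R\|\langle y_t,\tilde x_{t-H}\rangle\|_{\max}\le C\psi^2\tau^2\kappa\delta$.

*The boundary.* The second bound of (A.2) gives $R\|y_T\|_\infty+\|z_{T+1}\|_\infty\le C\psi\tau\kappa\delta\sqrt{T\ell}$. The last term in Lemma A.5 is therefore at most $C\psi^2\tau^2\kappa^2\delta^2\ell\le C\psi^2\tau^2\kappa\delta$. ∎

**Proof of Theorem 3.** The claimed bound is $C(\psi^2\kappa\delta\ell+\eta)$, which is trivial if $\kappa\delta\ell>1$. Otherwise, apply Theorem 2 and part 3 of Lemma A.1 to $\Sigma/\tau^2$ and $\hat\Sigma/\tau^2$. With probability at least $1-C\eta$, the conditional law of $S^*$ is within $C\psi^2\kappa\delta\ell$ of the law of $Z$ on all rectangles. Theorem 1 and the triangle inequality finish the proof. ∎

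**Proof of Corollary 1.** By Remark 1, $\kappa\le C\sqrt{\ell_T}$. In case 1, the bound of Theorem 3 is at most $C\ell_TT^{(3a+\alpha-1)/2}$. In case 2, take $\eta=1/\ell_T$. The bound is then $C\eta$ plus at most a power of $\ell_T$ times $T^{(\alpha-1)/2}+T^{(a+1)/m-1/2}$. Both bounds tend to zero. ∎

**Proof of Theorem 4.** Let $P=\mathbf 1\mathbf 1'/N$, $\theta_0=1-1/\tau$ and $\theta_1=\theta_0-(\tau T)^{-1/2}\ge1-3/(2\tau)$. Model $i\in\{0,1\}$ has
$$A_1=\theta_0(I-P)+\theta_iP,\qquad\epsilon_t\sim N\big(0,\ \omega^2(I-P)+\mathbf 1\mathbf 1'\big),$$
where $\omega\in(0,1)$ is a small absolute constant. Then $\|A_1^k\|_\infty\le3\theta_0^k$ and $\Sigma=\omega^2\tau^2(I-P)+(1-\theta_i)^{-2}\mathbf 1\mathbf 1'$. The eigenvalues of $\Sigma$ are at least $c\tau^2$ and its diagonal is at most $2\tau^2$, so the assumptions hold.

The average $f_t=\mathbf 1'x_t/N$ is an AR(1) with coefficient $\theta_i$ and unit error variance. It is independent of the process $(I-P)x_t$, whose law does not depend on $i$. Since $\mathbb Ef_t^2\le\tau$, the Kullback–Leibler divergence between the models is at most $(\theta_0-\theta_1)^2T\tau/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By the standard two-point argument, it suffices to find a point where the two distribution functions of $Q$ differ by $c\sqrt{\tau/T}$.

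Write $S=X\mathbf 1+W$, with independent $X\sim N(0,\sigma_i^2)$ and $W\sim N(0,\omega^2\sigma_0^2(I-P))$. Here
$$\sigma_i^2=\frac1T\sum_{n=1}^Tc_n(\theta_i)^2,\qquad c_n(\vartheta)=\sum_{k=0}^{n-1}\vartheta^k.$$
We have $\frac23\sigma_0\le\sigma_1\le\sigma_0\le\tau$. For $n\ge2\tau$ and $\vartheta\in[\theta_1,\theta_0]$, the terms with $k\le\tau$ give $c_n(\vartheta)\ge c\tau$ and $c_n'(\vartheta)\ge c\tau^2$. At least half of the $n\le T$ qualify. Hence $\sigma_0^2-\sigma_1^2\ge c\tau^3(\theta_0-\theta_1)$, and so $(\sigma_0-\sigma_1)/\sigma_0\ge c\sqrt{\tau/T}$.

The variables $M_\pm=\max_j(\pm W_j)$ have a common mean. By the Gaussian Poincaré inequality, their variance is at most $\omega^2\sigma_0^2$. Take $y=\mathbb EM_++\sigma_0$ and $a_\pm=y-M_\pm$. Then $Q\le y$ if and only if $-a_-\le X\le a_+$. Let $X$ have standard deviation $\sigma\in[\sigma_1,\sigma_0]$, and put $g(x)=x\Phi'(x)$, where $\Phi$ is the standard normal distribution function. Then
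$$-\sigma\frac{\partial}{\partial\sigma}\mathbb P(Q\le y)=\mathbb E\big[\{g(a_+/\sigma)+g(a_-/\sigma)\}\mathbb 1\{a_++a_->0\}\big].$$
By Chebyshev's inequality, both $a_\pm/\sigma$ lie in $[1/2,9/4]$ with probability at least $1-8\omega^2$. The function $g$ is bounded, and bounded away from zero on this interval. For small $\omega$, the right side thus exceeds a positive absolute constant. Integrating over $[\sigma_1,\sigma_0]$ gives the required difference. ∎

**Proof of Lemma A.6.** We have $\|\tilde\epsilon_t-\epsilon_t\|_\infty\le(1+\psi)\|\bar x\|_\infty\le C\delta$. Together with Lemma A.4, this gives the first two bounds. Average the outer products of $y_t=\mathbb Ay_{t-1}+J'\tilde\epsilon_t$, and use (A.1) and $\|y_T\|_\infty^2/T\le C\delta^2\ell\le C\delta$. This yields
$$\hat\Gamma-\mathbb A\hat\Gamma\mathbb A'=J'\Sigma_\epsilon J+E,\qquad\|E\|_{\max}\le C\delta.$$
Thus $\hat\Gamma-\Gamma=\sum_k\mathbb A^kE(\mathbb A^k)'$, and (4) gives the third bound.

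Put $c_k'=\nu'\mathbb A^kJ'$, so that $\|c_k\|_1\le\psi\theta^k\|\nu\|_1$ and $\sum_kc_k'\Sigma_\epsilon c_k=\nu'\Gamma\nu$. Every block of $(I-\mathbb A)^{-1}J'$ equals $\mathcal B$, so $\sum_kc_k'=\bar\nu'\mathcal B$. Splitting the sum at $n=\lceil\tau\ell_T\rceil$ and using Cauchy–Schwarz,
$$(\bar\nu'\Sigma\bar\nu)^{1/2}\le\sum_k(c_k'\Sigma_\epsilon c_k)^{1/2}\le(n\,\nu'\Gamma\nu)^{1/2}+C\|\nu\|_1/T.$$
Under the eigenvalue conditions we have instead $\bar\nu'\Sigma\bar\nu\le CK\|\nu\|_2^2\le C\nu'\Gamma\nu$, since $K\le C$ by Remark 1. Replacing $\Sigma$ by $\langle u_t,u_t\rangle$, or $\Gamma$ by $\hat\Gamma$, changes the corresponding quadratic form by at most $C\delta\|\nu\|_1^2$. This proves (A.3). ∎

**Proof of Theorem 5.** We work on $\mathcal E$ and compare $S^*$ with $S^\circ=T^{-1/2}\sum_t\gamma_tu_t$, built from the same multipliers. By Lemma A.4 and part 3 of Lemma A.1, the conditional law of $S^\circ$ is within $C\delta\ell$ of that of $Z$ on rectangles.

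Solving the recursion gives $S^*=T^{-1/2}\sum_t\gamma_t\sum_{k\le T-t}\hat B_k\hat\epsilon_t$. For $\hat{\mathcal B}=\sum_k\hat B_k$ we have $\hat{\mathcal B}-\mathcal B=\hat{\mathcal B}\sum_k(\hat A_k-A_k)\mathcal B$. Hence
$$\sum_{k\le T-t}\hat B_k\hat\epsilon_t-u_t=\sum_{k\le T-t}\hat B_k(\hat\epsilon_t-\epsilon_t)-\sum_{k>T-t}\hat B_k\epsilon_t+\hat{\mathcal B}\sum_k(\hat A_k-A_k)u_t.$$
We bound the three terms in the norm $\|\cdot\|_T$. The first is at most $\hat\psi\sqrt\phi$. In the second, each $k$ occurs for at most $k$ values of $t$, so (A.1) gives the bound $C\delta\sum_k\sqrt k\|\hat B_k\|_\infty\le C\hat\psi\delta$.

For the third, let $\nu_j=\hat\beta_j-\beta_j$. Row $j$ of $\sum_k(\hat A_k-A_k)$ is $\bar\nu_j'$, and $\|\nu_j\|_1\le\xi$. Since $\nu_j'y_{t-1}=\tilde\epsilon_{j,t}-\hat\epsilon_{j,t}$, we have $\nu_j'\hat\Gamma\nu_j\le(\sqrt\phi+C\delta)^2$. We can now apply (A.3).

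It follows that, given the sample, the coordinates of $S^*-S^\circ$ are centred Gaussian with standard deviation at most
$$\varsigma=C\hat\psi\sqrt{\ell_T}\big(\sqrt\phi+\xi\sqrt\delta+\delta\big),$$
without the factor $\sqrt{\ell_T}$ under the eigenvalue conditions. So $\mathbb P^*(\|S^*-S^\circ\|_\infty>2\varsigma\sqrt\ell)\le2/T$. Part 2 of Lemma A.1 and Theorem 1 complete the proof. ∎

**Proof of Corollary 2.** Work on $\mathcal E$, fix $j$ and drop it from the notation. Put $\nu=\hat\beta-\beta$ and $\omega=C_0/C_1\le1/2$. By Lemma A.6, the usual comparison of the objective (2) at $\hat\beta$ and $\beta$ gives
$$\nu'\hat\Gamma\nu+2\lambda\|\hat\beta\|_1\le2\omega\lambda\|\nu\|_1+2\lambda\|\beta\|_1,\qquad\text{and hence}\qquad\|\hat\beta\|_1\le\frac{1+\omega}{1-\omega}\|\beta\|_1.\tag{B.2}$$
In particular, $\|\nu\|_1\le4\psi$. For any index set $P$, (B.2) also gives
$$V:=\nu'\hat\Gamma\nu+\lambda\|\nu\|_1\le4\lambda\big(\|\nu_P\|_1+\|\beta_{P^c}\|_1\big).$$
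If $q=1$, take $P$ empty. Otherwise take $P=\{i:|\beta_i|>\lambda\}$, so that $|P|\le s\lambda^{-q}$ and $\|\beta_{P^c}\|_1\le s\lambda^{1-q}$. In that case,
$$\|\nu\|_2^2\le C\big(\nu'\hat\Gamma\nu+\delta\|\nu\|_1^2\big)\le CV,$$
which gives $V\le C\sqrt{s\lambda^{2-q}V}+4s\lambda^{2-q}$. In both cases $V\le Cs\lambda^{2-q}$. Therefore $\xi\le Cs\lambda^{1-q}$ and $\phi+\xi^2\delta+\delta^2\le Cs\lambda^{2-q}$, and Theorem 5 gives the stated bound.

Expanding the power of $\mathbb A+(\hat{\mathbb A}-\mathbb A)$ and using (4) gives $\|\hat{\mathbb A}^k\|_\infty\le\psi(\theta+\psi\xi)^k$. So $\hat\psi\le C$ when $s\lambda^{1-q}$ is small. In the contractive case, (B.2) with large $C_1$ gives $\max_j\|\hat\beta_j\|_1\le1-c$. Induction in $\hat B_k=\sum_{i\le K}\hat A_i\hat B_{k-i}$ then gives $\|\hat B_k\|_\infty\le(1-c)^{k/K}$, and again $\hat\psi\le C$. ∎

**Proof of Theorem 6.** *The model.* Take $n=\lfloor N/(2s+1)\rfloor$ independent blocks, and fill the remaining coordinates with independent $N(0,1)$ noise. For $C_2\ge1$ we have $s\le\sqrt T/5$, so $n\ge\sqrt N$.

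In each block, let $\epsilon_{1,t},\dots,\epsilon_{2s,t},\chi_t$ be i.i.d. $N(0,1)$ for $t\ge1$ and zero for $t<1$. Put $f_t=s^{-1/2}\sum_{i=1}^s\epsilon_{s+i,t}$ and $g_t=s^{-1/2}\sum_{i=1}^s\epsilon_{i,t}$. For $1\le i\le s$, set
$$x_{s+i,t}=\epsilon_{s+i,t},\qquad x_{i,t}=\tfrac1{20}x_{s+i,t-1}+\epsilon_{i,t},\qquad x_{0,t}=\tfrac\lambda4\sum_{i=1}^sx_{i,t-1}+8f_t+6\chi_t.$$
We call $x_{0,t}$ the lead series of the block. Both $\|A_1\|_\infty$ and the spectral norm of $A_1$ are at most $1/20$. The eigenvalues of $\Sigma_\epsilon$ are $1$ and those of $\left(\begin{smallmatrix}100&8\\8&1\end{smallmatrix}\right)$. The stated eigenvalue bounds follow.

With $\mu=\lambda\sqrt s/4\le1/20$,
$$x_{0,t}=8f_t+6\chi_t+\mu g_{t-1}+\tfrac\mu{20}f_{t-2}.$$
Its variance is at most $\sigma_0^2=100+\frac{401}{400}\mu^2$. For $T\ge10$, the corresponding coordinate of $S$ has variance
$$\sigma^2=\sigma_0^2+\tfrac45\mu\big(1-\tfrac2T\big)-\tfrac{201}{200T}\mu^2\ge\sigma_0^2+\tfrac\mu2.$$
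The excess comes from the autocovariance at lag two. At lag one, $x_{0,t}$ is correlated only with $x_{1,t-1},\dots,x_{s,t-1}$, and each of these covariances is at most $\frac{401}{400}\cdot\frac\lambda4$.

*The fitted model.* Products of coordinates of $(x_t,x_{t-1})$ are uniformly sub-exponential, and are independent along each residue class of $t$ modulo 4. The coordinates of $\bar x$ are Gaussian with variance at most $C/T$. Take $C_2$ large and apply Bernstein's inequality. With probability at least $1-1/T$, all sample second moments of $(\tilde x_t,\tilde x_{t-1})$ are within $\lambda/20$ of the averaged population moments of $(x_t,x_{t-1})$. We work on this event.

For each lead series, $\|\langle\tilde x_{0,t},\tilde x_{t-1}\rangle\|_{\max}<\lambda$, so zero is the unique lasso solution. Its bootstrap variance is therefore
$$\|\tilde x_0\|_T^2\le\sigma_0^2+\lambda/20\le\sigma_*^2:=\sigma^2-\mu/4.$$
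Moreover, $\|\langle\tilde x_t-A_1\tilde x_{t-1},\tilde x_{t-1}\rangle\|_{\max}\le\lambda/2$. Thus (B.2) holds with $\omega=1/2$, and $\|\hat A_1\|_\infty\le3/20$. Comparing the objective (2) with its value at zero gives $\|\hat\epsilon_j\|_T\le\|\tilde x_j\|_T$. This is at most $10.1$ for lead series and $1.1$ for the others. Each non-lead coordinate of $S^*$ thus has standard deviation at most $1.1+10.1\sum_{k\ge1}(3/20)^k<3$.

*The two distributions.* Write $\bar\Phi=1-\Phi$. For $1\le p\le\log n$, define $y$ by $2\bar\Phi(y/\sigma)=p/n$. For large $T$, $y^2\ge\sigma^2\log n\ge50\log N$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing,
$$\frac{\bar\Phi(y/\sigma_*)}{\bar\Phi(y/\sigma)}\le\exp\Big\{-\frac{y^2}2\big(\sigma_*^{-2}-\sigma^{-2}\big)\Big\}\le w:=N^{-c\mu}.$$
The lead coordinates of $S$ are independent. For those of $S^*$ we use the inequality of Šidák (1967): a centred Gaussian vector lies in a symmetric rectangle with probability at least the product of the marginal probabilities. A union bound for the other coordinates costs $2Ne^{-y^2/18}\le2/N$. Hence
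$$\mathbb P(Q\le y)\le(1-p/n)^n,\qquad\mathbb P^*(\|S^*\|_\infty\le y)\ge(1-pw/n)^n-2/N.$$

For $p=1$, the difference is at least $(1-w)/e-2/N$. Since $\mu\ge N^{-1/4}/4$, this is at least $c\min\{1,\mu\log N\}$ for large $T$, which proves the first claim.

If $\mu\log N\to\infty$, let $p\to\infty$ so slowly that $pw\to0$. Then $\mathbb P(Q\le y)\to0$, while every fixed bootstrap quantile is at most $y$ with probability tending to one. The test therefore rejects with probability tending to one. ∎
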